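# Accumulation Points of the Hooke–Jeeves Algorithm with Exact and Adaptive Precision Function Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Polak and Wetter extended the Hooke–Jeeves algorithm to cost functions that are evaluated with errors of smaller order than the mesh size. They proved that the iterates at which the mesh is refined accumulate only at stationary points. We ask whether this is true of all the iterates, assuming that they are bounded and that the cost is continuously differentiable.

With exact evaluations, the answer is yes in one and two variables, and no for a $C^\infty$ function of three variables. With adaptive precision, it is no already for a separable $C^\infty$ function of two variables, however fast the prescribed positive error bounds decrease. For real analytic costs with bounded level sets, the answer with adaptive precision is yes in two variables and no for a polynomial in three. The counterexamples use specially chosen initial points and, when inexact, specially chosen errors.

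The proofs rest on a second order differential equation that governs the pattern moves near a nonstationary accumulation point. It also gives a remedy in every dimension: skip pattern moves longer than $\theta_k\sqrt{\Delta_k}$, where $\Delta_k$ is the mesh size and $\theta_k\to0$. No constant $\theta_k=\theta>0$ suffices.

**Key words:** Hooke–Jeeves, generalized pattern search, adaptive precision, accumulation points, counterexamples.

## 1 Introduction

The algorithm of Hooke and Jeeves [3] combines two moves. An exploratory sweep tries steps of length $\Delta_k$ along the coordinate axes, and a pattern move repeats the last displacement before the next sweep. Torczon [9] placed it among the generalized pattern search (GPS) algorithms, for which she proved $\liminf\|\nabla f(x_k)\|=0$ on smooth costs with compact sublevel sets. She obtained the full limit when $\Delta_k\to0$, the steps are $O(\Delta_k)$, and each step is as good as the best basic trial step. Pattern moves need not meet either of the last two conditions. The other results on the full limit surveyed in [2, 4] use similar hypotheses or a sufficient decrease test. Audet [1] showed that a GPS algorithm can have nonstationary accumulation points on a continuously differentiable function. His example exploits the freedom of the GPS framework, and so does not settle the matter for the Hooke–Jeeves algorithm.

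Polak and Wetter [6] replace the cost by approximations whose error is $o(\Delta_k)$, and their one worked instance is the Hooke–Jeeves algorithm. Their Theorem 5.8 establishes stationarity for the accumulation points of the iterates at which the mesh is refined, while their introduction speaks of all accumulation points. This suggests two questions. Are all accumulation points of the Hooke–Jeeves algorithm stationary? If so, does adaptive precision preserve this property?

In this paper we answer both questions for continuously differentiable costs and bounded iterates. With exact evaluations, $\nabla f(x_k)\to0$ in two variables (Theorem 5.8), and this fails in three (Theorem 6.5). Adaptive precision does not preserve the planar result: it fails for one fixed $C^\infty$ function under every schedule of positive error bounds (Theorem 6.3). It survives for real analytic costs with bounded level sets (Theorem 5.8), but that statement also fails in three variables (Theorem 6.4). In every dimension, steps of length $o(\sqrt{\Delta_k})$ guarantee $\nabla f(x_k)\to0$, and steps of length $O(\sqrt{\Delta_k})$ do not (Theorem 5.6 and Corollary 6.6).

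The reason is that a sweep changes the velocity of the iterates by $-\Delta_k\operatorname{sign}\nabla f$. The iterates therefore fly along parabolas, and they can cross a region of large gradient without losing cost if a level set contains such a parabola. In the plane, a linearization about the parabola shows that a strictly decreasing sequence cannot enter this flight. Arbitrarily small errors remove the obstruction, and a third variable can play the part of the errors.

Our rescaling of time is familiar from differential equation models of momentum methods [8], and Lemma 5.4 adapts the argument behind Torczon's theorem on the full limit. Powell's examples for coordinate descent [7] are the classical instance of cycling near nonstationary points.

## 2 Notation

1. The coordinates of $x\in\mathbb R^n$ are $x^{(i)}$, and $e_i$ are the unit vectors. Distances and balls refer to the maximum norm $\|\cdot\|$. We also use the norms $\|\cdot\|_1$ and $\|\cdot\|_2$.
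2. We fix an integer $r\ge2$ and call $h_j\triangleq r^{-j}$ the mesh size of *level* $j\in\mathbb N$.
3. We write $T_l\triangleq l(l+1)/2$ for $l\ge-1$.
4. A function is *coercive* if it tends to $+\infty$ as $\|x\|\to\infty$.

## 3 Minimization Problem

We consider $\min_{x\in\mathbb R^n}f(x)$. At level $j$ the algorithm evaluates an approximation $f_j$, which may be discontinuous. Exact evaluation is the case $f_j=f$.

**Assumption 3.1** The function $f$ is continuously differentiable, and for every bounded set $B$,
$$\sup_{x\in B}|f_j(x)-f(x)|=o(h_j)\qquad\text{as } j\to\infty .$$

**Assumption 3.2** The sequence of iterates is bounded.

Assumption 3.1 is the precision requirement of [6]. Assumption 3.2 holds, for example, if $f$ is coercive and $\sum_j\sup_{\mathbb R^n}|f_j-f|<\infty$.

## 4 The Hooke–Jeeves Algorithm with Adaptive Precision

**Definition 4.1 (Sweep, Candidate)** The *sweep* from $b$ at level $j$ starts with $y=b$. For $i=1,\dots,n$, it tests $y+h_je_i$ and moves $y$ there if $f_j$ is strictly smaller than at $y$. Otherwise it tests $y-h_je_i$ in the same way. Let $\mathcal T(b)$ be the set of tested points. A *candidate from $b$* is a minimizer of $f_j$ over $\mathcal T(b)$, or a minimizer over $\mathcal T(b)\cup\{b\}$.

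**Algorithm 4.2**

> **Data:** Initial iterate $x_0$ and initial level $j_0$.
>
> **Step 0:** Set $k=0$ and $x_{-1}=x_0$.
>
> **Step 1 (Pattern Move):** Let $j=j_k$, $\Delta_k=h_j$ and $v_k=x_k-x_{k-1}$. Compute a candidate $y$ from $x_k+v_k$. If $f_j(y)<f_j(x_k)$, set $x_{k+1}=y$, $j_{k+1}=j$, and go to Step 4.
>
> **Step 2 (Restart):** Compute a candidate $y$ from $x_k$. If $f_j(y)<f_j(x_k)$, set $x_{k+1}=y$, $j_{k+1}=j$, and go to Step 4.
>
> **Step 3 (Refinement):** Set $x_{k+1}=x_k$ and $j_{k+1}=j+t_k$, with an integer $t_k\ge1$.
>
> **Step 4:** Increase $k$ by one and go to Step 1.

**Remark 4.3**

1. Hooke and Jeeves take the final point of the sweep, which minimizes $f_j$ over $\mathcal T(b)\cup\{b\}$. Polak and Wetter minimize over $\mathcal T(b)$. All our results hold for every choice of candidates. As in [6, Section 4.3.4], the second sweep is made whenever the first yields no strict decrease.
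2. Section 5 also allows the pattern move to be skipped at any iterations. The algorithm is *capped by* $\{\theta_k\}$ if the move is skipped exactly when $\|v_k\|>\theta_k\sqrt{\Delta_k}$.
3. If some $b\pm h_je_i$ is better than $b$, then the sweep accepts a move, and every candidate is better than $b$.

We call iteration $k$ a *pattern iteration* if it is decided in Step 1, and a *restart* otherwise. Thus refinements are restarts, and each level begins with $v_k=0$. Moreover,
$$\|v_{k+1}-v_k\|\le\Delta_k\ \text{ at a pattern iteration},\qquad \|v_{k+1}\|\le\Delta_k\ \text{ at a restart}.\tag{1}$$

## 5 Convergence Results

### 5.1 Minimization in Any Dimension

We first bound the speed that pattern moves can build up.

**Lemma 5.1 (Step Length)** *If the iterates of level $j_k$, up to $x_k$, lie in a set of diameter $D$, then $\|v_k\|\le\sqrt{2D\Delta_k}$.*

*Proof.* Let $\|v_k\|=|v_k^{(i)}|=m\Delta_k$ with $m\ge1$. By (1) and induction on $l=0,\dots,m-1$, the step $v_{k-l}$ is made at the same level, and $v_{k-l}^{(i)}$ has the sign of $v_k^{(i)}$ and modulus at least $(m-l)\Delta_k$. Summing gives $T_m\Delta_k\le D$, and so $m^2\Delta_k\le2D$. □

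For the rest of Section 5, Assumptions 3.1 and 3.2 are in force, and $\Omega$ denotes the set of accumulation points of $\{x_k\}$.

**Proposition 5.2** *There are infinitely many refinements, $\Delta_k\to0$, $v_k\to0$, and $f(x_k)$ converges to a number $f^*$.*

*Proof.* At level $j$, the iterates lie in a bounded part of $x_0+h_j\mathbb Z^n$ and strictly decrease $f_j$. Hence the level ends. Thus $\Delta_k\to0$, and $v_k\to0$ by Lemma 5.1.

Let $\sigma_j=\sup_k|f_j(x_k)-f(x_k)|$. For $k'>k$, we have $f(x_{k'})\le f(x_k)+2\sum_{j\ge j_k}\sigma_j$. The sum tends to zero as $k\to\infty$, so $\limsup f(x_k)\le\liminf f(x_k)$. □

**Lemma 5.3 (Sweeps near a Nonstationary Point)** *Let $\nabla f(\bar x)\neq0$, let $J=\{i\mid\partial_if(\bar x)\ne0\}$, and let $s^{(i)}=-\operatorname{sign}\partial_if(\bar x)$. For all $b$ near $\bar x$ and all large $j$, every candidate from $b$ is better than $b$. It has the form $b+h_ja$, with $a\in\{-1,0,1\}^n$ and $a^{(i)}=s^{(i)}$ for $i\in J$.*

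*Proof.* By Assumption 3.1, for $y$ near $\bar x$, large $j$ and $i\in J$,
$$f_j(y+h_js^{(i)}e_i)<f_j(y)<f_j(y-h_js^{(i)}e_i).$$
So the sweep accepts the move $h_js^{(i)}e_i$ for each $i\in J$. Points tested before the last accepted move are strictly worse than the final point. Points tested after it differ from the final point only in a coordinate outside $J$. □

**Lemma 5.4 (Restarts)** *Every accumulation point of the iterates at which a restart occurs is stationary.*

*Proof.* Suppose that $\bar x$ is such a point and that $g=\nabla f(\bar x)\ne0$. With $J$ and $s$ as in Lemma 5.3, let
$$\mathcal C=\{v\mid v^{(i)}=s^{(i)}\|v\|\text{ for all }i\in J\}.$$
Choose $\rho>0$ so that Lemma 5.3 applies on the ball $B(\bar x,3\rho)$ and $\|\nabla f-g\|_1\le\|g\|_1/2$ there.

Let $k$ be large and $x_k\in B(\bar x,2\rho)$. By Lemma 5.3, iteration $k$ is not a refinement. If it is a restart, then $v_{k+1}\in\mathcal C$. If it is a pattern iteration and $v_k\in\mathcal C$, then again $v_{k+1}\in\mathcal C$. Since $\langle g,v\rangle=-\|g\|_1\|v\|$ on $\mathcal C$, in both cases
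$$f(x_{k+1})\le f(x_k)-\tfrac12\|g\|_1\|v_{k+1}\|.$$

After a late restart in $B(\bar x,\rho)$, the iterates must leave $B(\bar x,2\rho)$ before the next refinement. In doing so they lower $f$ by at least $\rho\|g\|_1/2$. This contradicts Proposition 5.2. □

We can now describe the motion near a nonstationary accumulation point.

**Proposition 5.5 (Limit Curve)** *Let $\bar x\in\Omega$ and $\nabla f(\bar x)\ne0$. There exist an open interval $I\ni0$, with left endpoint $\alpha\ge-\infty$, and a curve $\gamma\colon I\to\Omega$, with $\gamma(0)=\bar x$, that have the following properties.*

1. *On $I$, $f(\gamma)=f^*$, $\nabla f(\gamma)\ne0$, and $\dot\gamma$ is Lipschitz continuous.*
2. *Wherever $\partial_if(\gamma)\ne0$,*
$$\ddot\gamma^{(i)}=-\operatorname{sign}\partial_if(\gamma).\tag{2}$$
3. *If $\alpha>-\infty$, then $\nabla f(\gamma(t))\to0$ as $t\downarrow\alpha$.*
4. *There are indices $k_q\to\infty$ such that, with $\tau_q=\sqrt{\Delta_{k_q}}$,*
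$$x_{k_q+m}-\gamma(m\tau_q)\to0,\qquad v_{k_q+m}/\tau_q-\dot\gamma(m\tau_q)\to0,$$
*uniformly for $m\tau_q$ in any compact subset of $I$. For large $q$, these iterations are pattern iterations of level $j_{k_q}$.*

*Proof.* Choose $x_{k_q}\to\bar x$. By Lemma 5.4, we may assume that each $k_q$ is a pattern iteration. Let $k_q-m_q$ and $k_q+m_q'$ be the nearest restarts before and after it. Note that $k_q-m_q\to\infty$.

Let $\gamma_q$ be the piecewise linear curve with $\gamma_q(m\tau_q)=x_{k_q+m}$ for $-m_q\le m\le m_q'$. Its slopes $v_{k_q+m}/\tau_q$ are uniformly bounded, by Lemma 5.1. Consecutive slopes differ by at most $\tau_q$, by (1).

Pass to a subsequence along which $m_q\tau_q\to a$ and $m_q'\tau_q\to a'$ in $[0,\infty]$. The endpoints of $\gamma_q$ accumulate only at stationary points, so $a,a'>0$. Apply the Arzelà–Ascoli theorem to $\gamma_q$ and to the linear interpolants of its slopes. This gives a limit $\gamma$ on $(-a,a')$ with Lipschitz derivative and with the convergence stated in 4. The values of $\gamma$ lie in $\Omega\subset\{f=f^*\}$.

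If $a<\infty$, the left endpoints of $\gamma_q$ converge to $\lim_{t\downarrow-a}\gamma(t)$, which is therefore stationary. Let $I$ be the component of $\{t\mid\nabla f(\gamma(t))\ne0\}$ that contains $0$. Then 1 and 3 hold.

Finally, suppose that $\partial_if(\gamma(t))\ne0$. By Lemma 5.3, for large $q$ the $i$-th slope of $\gamma_q$ changes by exactly $-\tau_q\operatorname{sign}\partial_if(\gamma(t))$ at every node in a fixed neighborhood of $t$. This gives (2). □

**Theorem 5.6 (Short Steps)** *Suppose that Assumptions 3.1 and 3.2 hold. If $n=1$, or if $\|v_k\|=o(\sqrt{\Delta_k})$, then $\nabla f(x_k)\to0$. The second condition holds when the algorithm is capped by a sequence $\theta_k\to0$.*

*Proof.* Otherwise Proposition 5.5 provides a curve $\gamma$. This curve is constant, by property 1 if $n=1$ and by property 4 if $\|v_k\|=o(\sqrt{\Delta_k})$. This contradicts (2). The last claim follows from (1). □

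### 5.2 Minimization in Two Variables

In the plane, the limit curve must emerge from a stationary point along a parabola.

**Lemma 5.7** *Let $n=2$, and let $\gamma$ be as in Proposition 5.5. Then $\alpha>-\infty$. Moreover, there are $t_1>\alpha$ and $s\in\{-1,1\}^2$ such that, on $(\alpha,t_1)$,*
$$\ddot\gamma=s=-\operatorname{sign}\nabla f(\gamma),$$
*and $\dot\gamma$ and $s$ are linearly independent.*

*Proof.* Write $u=\dot\gamma$ and $g=\nabla f(\gamma)$, so that $\langle g,u\rangle=0$. If $u(t)=0$, then properties 1 and 2 give
$$f(\gamma(t+\tau))=f^*-\tfrac12\|g(t)\|_1\tau^2+o(\tau^2),$$
which is impossible. Hence $u$ is a nonzero multiple of $(-g^{(2)},g^{(1)})$, and the multiplier has a constant sign $\omega$. Equation (2) becomes
$$\dot u^{(1)}=-\omega\operatorname{sign}u^{(2)}\ \text{ where }u^{(2)}\ne0,\qquad \dot u^{(2)}=\omega\operatorname{sign}u^{(1)}\ \text{ where }u^{(1)}\ne0 .$$

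Therefore $u$ crosses the axes at isolated times, and $\|u\|_1$ has zero derivative between them. So $u$ travels around a square $\|u\|_1=V>0$ in a fixed direction, spending time $V$ on each side. In particular, $u(t+2V)=-u(t)$ and $\gamma(t+4V)=\gamma(t)$ whenever these times lie in $I$.

Suppose that $\alpha=-\infty$. Then $\Gamma=\gamma(I)$ is compact. Near each of its points, $\{f=f^*\}$ is a $C^1$ arc, and $\gamma$ covers a neighborhood of the point in this arc because $u\neq0$. Thus $\Gamma$ is open and closed in $\Omega$. The accumulation set of a bounded sequence whose consecutive differences tend to zero is connected [5], so $\Omega=\Gamma$. But $\Omega$ contains a stationary point, by Proposition 5.2 and Lemma 5.4. This contradiction shows that $\alpha>-\infty$.

The crossing times are $V$ apart, so some interval $(\alpha,t_1)\subset I$ contains none of them. On this interval $s=-\operatorname{sign}g$ is constant and has no zero entry. Finally, $\langle g,s\rangle\ne0$, whereas $\langle g,u\rangle=0$ and $u\ne0$. □

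**Theorem 5.8 (Stationarity in the Plane)** *Suppose that Assumptions 3.1 and 3.2 hold and that $n=2$. Then $\nabla f(x_k)\to0$ in each of the following cases:*

1. *$f_j=f$ for all large $j$;*
2. *$f$ is real analytic on $\mathbb R^2$ and its level sets are bounded.*

*Proof.* Suppose not, and let $P\colon\mathbb R\to\mathbb R^2$ be the quadratic curve that agrees with $\gamma$ on the interval $(\alpha,t_1)$ of Lemma 5.7. In case 2, $f(P(t))=f^*$ for all real $t$ by analyticity. This is impossible, since $P$ is unbounded.

Consider case 1. By Lemma 5.7, there is an affine function $\ell$ that is constant in the direction $s$ and satisfies $\ell(P(t))=t$. Hence
$$x=P(\ell(x))-d(x)\,s$$
for a polynomial $d$ of degree at most two. Put $\psi(t)=\|\nabla f(P(t))\|_1=-\langle\nabla f(P(t)),s\rangle$. For $t\in(\alpha,t_1)$, we have $\psi(t)>0$, and the mean value theorem gives
$$f(x)-f^*=d(x)\,\big(\psi(t)+o(1)\big)\qquad\text{as }x\to P(t).\tag{3}$$

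Fix $t_0\in(\alpha,t_1)$. Let $P_q$ be the curve with $\ddot P_q=s$ that satisfies
$$P_q(m\tau_q)=x_{k_q+m}\tag{4}$$
at the two nodes $m\tau_q$ nearest to $t_0$. Let $K\subset(\alpha,t_1)$ be any compact interval with $t_0$ in its interior. By Lemma 5.3 and property 4, for large $q$ the second differences of the iterates equal $\tau_q^2s$ at all nodes in $K$. So (4) holds at all these nodes.

The functions $d_q=d\circ P_q$ are polynomials of degree at most four. For large $q$, none vanishes identically, since otherwise $f$ would equal $f^*$ at consecutive iterates, although each pattern iteration strictly decreases it. Let $\kappa_q$ be the largest modulus of a coefficient of $d_q$. Along a subsequence, $d_q/\kappa_q$ converges to a nonzero polynomial $d_\infty$. By (3) and (4), whenever $m\tau_q\to t\in(\alpha,t_1)$,
$$\frac{f(x_{k_q+m})-f^*}{\kappa_q}\longrightarrow\psi(t)\,d_\infty(t).$$

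The values $f(x_k)$ are eventually nonincreasing, with limit $f^*$. Therefore $\psi d_\infty$ is nonnegative and nonincreasing on $(\alpha,t_1)$. By property 3, it tends to zero as $t\downarrow\alpha$. So it vanishes identically, and $d_\infty=0$. This is a contradiction. □

## 6 Counterexamples

In this section $r\ge2$ is arbitrary, $t_k=1$, and pattern moves are never skipped. The iterates will fly back and forth along the parabola
$$\{(\lambda^2/2,\mu^2/2)\mid\lambda,\mu\ge0,\ \lambda+\mu=1\},$$
gathering speed on the segments $\Sigma_1=[\frac13,\frac43]\times\{0\}$ and $\Sigma_2=\{0\}\times[\frac13,\frac43]$. We write $\Sigma=\Sigma_1\cup\Sigma_2$.

### 6.1 Steering the Algorithm by Small Errors

Fix numbers $\delta_j\in(0,h_j]$ and a smooth function $\varphi\colon\mathbb R^2\to\mathbb R$. We treat two cases together.

- In the *planar case*, $f=\varphi$, and the *lift* of a subset of $\mathbb R^2$ is the set itself.
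- In the *spatial case*,
$$f(x,z)=\varphi(x)+\big(\|x\|_2^2+z^2-100^2\big)^{2\nu},\tag{5}$$
where $\nu\in\mathbb N$ and $h_j^\nu=o(\delta_j)$. The lift of a set is the graph of $\zeta(x)=(100^2-\|x\|_2^2)^{1/2}$ over it. Within distance $O(\sqrt{h_j})$ of the lift of $\{\|x\|\le2\}$, the last term of (5) is $o(\delta_j)$.

We next place the mesh. Choose $\xi\in\mathbb R$ such that, for infinitely many even $j$, the set $\xi+h_{j-1}\mathbb Z$ contains a point
$$c_j=h_j/8+\eta_j,\qquad|\eta_j|<\delta_j^2 .$$
Such a $\xi$ exists by Baire's theorem, because for each $J$ the set of $\xi$ for which this holds at some even $j\ge J$ is open and dense.

These levels, when greater than $j_0$, are the *flight levels*. All other levels $j\ge j_0$ are *walking levels*, and for them $c_j$ is a point of $\xi+h_j\mathbb Z$ nearest to zero. For large $j_0$, each flight level $j$ follows a walking level with $c_{j-1}=c_j$. The mesh of level $j$ is $(\xi,\xi)+h_j\mathbb Z^2$, times $h_j\mathbb Z$ in the spatial case.

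At a flight level, put $h=h_j$, $N=h^{-1/2}\in\mathbb N$, and $[X,Y]\triangleq(c_j+hX,\,c_j+hY)$. The *flight points* are the points $[T_i,T_l]$ with $i,l\ge0$ and $i+l=N-1$. They satisfy
$$[T_i,T_l]=\Big(\frac{\lambda^2}2+\eta_j,\ \frac{\mu^2}2+\eta_j\Big),\qquad\lambda=\frac{i+1/2}N,\quad\mu=1-\lambda.\tag{6}$$

**Assumption 6.1** The following estimates hold uniformly as $j\to\infty$.

1. For each fixed $C$, $\varphi=o(\delta_j)$ within distance $C\sqrt{h_j}$ of $\Sigma$.
2. At each flight point $y$ of level $j$, $\varphi(y)=o(\delta_j)$ and
$$\varphi(y)\le\varphi(y-he_2)+o(\delta_j),\qquad\varphi(y-he_2)\le\varphi(y-he_1-he_2)+o(\delta_j).$$

**Lemma 6.2 (Steering)** *Suppose that Assumption 6.1 holds and that $j_0$ is sufficiently large. Then there are an initial point and $C^\infty$ functions $E_j$ such that Algorithm 4.2, with $f_j=f+E_j$, has bounded iterates that accumulate at the lift of $(\frac18,\frac18)$. Furthermore, $|E_j|\le\delta_jh_j^{-4}$, and for each $m$ the derivatives of $E_j$ of order $m$ are $O(\delta_jh_j^{-4-m})$.*

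*Proof.* For each level we specify a list of distinct mesh points. We let $E_j=-l\delta_j$ at the $l$-th point of the list and $E_j=0$ at all other mesh points, and we interpolate by disjoint translates of one bump function scaled by $h_j$. All lists will lie in a fixed bounded set, so their length is at most $h_j^{-4}$. This gives the bounds on $E_j$.

"Near" will mean within $O(\sqrt{h_j})$, with constants independent of $j$ and $j_0$. We take $j_0$ so large that every $o(\delta_j)$ term below is less than $\delta_j/10$ in modulus. Near the lift of $\Sigma$, the function $f_j$ then prefers listed to unlisted mesh points, and later listed points to earlier ones.

*Walking levels.* Such a level starts near the lift of $\Sigma_1$ or of $\Sigma_2$. Its *target* is $(1+c_j,c_j)$ or $(c_j,1+c_j)$, respectively. In the spatial case we append the mesh value nearest to $\zeta$. The initial point is the first of these two targets for level $j_0$.

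The list is a self-avoiding path from the starting point to the target, with steps $\pm h_je_i$, that stays near the lifted segment. As long as the iterates are listed, Lemma 5.1 keeps all tested points near that segment. So the next iterate is listed too. Every listed point other than the target has a better neighbor. By Remark 4.3, the level ends at the target.

*Flight levels.* Suppose that the level starts at the target with planar part $[N^2,0]$. For the other target, interchange the two planar coordinates of the following track. Define $y_{-1}=y_0$ and
$$y_k=[N^2-T_k,0]\quad(0\le k\le N),\qquad y_{N+l}=[T_{N-1-l},T_l]\quad(0\le l\le N-1).$$
The formulas agree at $y_N$ because $T_{N-1}+T_N=N^2$. The second difference $y_{k+1}-2y_k+y_{k-1}$ equals $(-h,0)$ for $0\le k<N$, and $(h,h)$ for $N\le k\le2N-2$.

In the spatial case we append a third coordinate. It starts at that of the target, and its $k$-th increment is $\zeta(y_k)-\zeta(y_{k-1})$ rounded down to a multiple of $h$. We have $\|y_k-y_{k-1}\|_2\le\sqrt h$, and the first two derivatives of $\zeta$ have norm less than $1/10$ on $\{\|x\|\le2\}$. So the second differences of $\zeta(y_k)$ are less than $h$ in modulus, and those of the third coordinate lie in $\{-h,0,h\}$. The accumulated rounding error is at most $2Nh=2\sqrt h$.

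For $0\le k\le2N-2$, let $p_k=2y_k-y_{k-1}$. *Route $k$* is the sequence of points that leads from $p_k$ to $y_{k+1}$ by correcting the coordinates one at a time, in order. The list is the concatenation of the routes.

We claim that no point of route $k$, and no point tested by a sweep that follows route $k$, lies on a later route. For $k<N$, consider the planar coordinate that decreases along the track. On the points in question it is at least its value at $y_{k+1}$, and on later routes it is smaller. For $k\ge N$, the planar coordinates are monotone along the track, and the planar steps have $1$-norm $Nh$. So $y_{k+1}$ is at distance at least $Nh/2$ from all other track points, while each route and its tested points stay within $2h$ of its endpoint. This proves the claim, and shows that the listed points are distinct.

The sweep from $p_k$ does follow route $k$. A move along the route lowers $E_j$ by $\delta_j$ and raises $f$ by less than $\delta_j$, by Assumption 6.1. Any other tested move raises $E_j$ by at least $\delta_j$, by the claim, and changes $f$ by less than $\delta_j$. Indeed, for $k<N$ it takes place near the lift of $\Sigma$. For $k\ge N$ it involves only the third coordinate, because both planar moves are positive and are tested first.

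Thus $y_{k+1}$ is the only candidate from $p_k$. It is better than $y_k$, because it is later in the list and $|f|<\delta_j/2$ at both points. So the iterates are $y_0,\dots,y_{2N-1}$.

The last of these lies near the lift of the other segment, as do all the points tested from there. Since it is last in the list, both sweeps fail and the level ends. This completes the induction over levels. By (6), the iterates $y_{N+\lfloor N/2\rfloor}$ converge to the lift of $(\frac18,\frac18)$. □

### 6.2 Adaptive Precision

**Theorem 6.3 (Failure under Every Precision Schedule)** *There is a coercive $C^\infty$ function $f(x)=G(x^{(1)})+G(x^{(2)})$ with the following property. For every $r\ge2$ and every sequence $\epsilon_j>0$, there are $x_0$, $j_0$, and $C^\infty$ functions $f_j$ with $|f_j-f|\le\epsilon_j$, such that Assumptions 3.1 and 3.2 hold and Algorithm 4.2 has a nonstationary accumulation point.*

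*Proof.* Let $S$ be an odd, nondecreasing $C^\infty$ function with $S'(0)>0$ and $S=1$ on $[\frac14,\infty)$. Let $G$ be a coercive $C^\infty$ function with
$$G(t)=1\ \text{ on }[-1,0],\qquad G(t)=S\big(\tfrac12-\sqrt{2t}\big)\ \text{ on }[0,2].$$
Then $G$ is nonincreasing on $[-1,2]$, equals $1$ on $[-1,\frac1{32}]$, and equals $-1$ on $[\frac9{32},2]$.

Take $\varphi=f$ and $\delta_j=h_j^4\min\{\epsilon_j,h_j^2\}$. The function $f$ vanishes on a neighborhood of $\Sigma$. Since $S$ is odd, $f$ also vanishes on the parabola, so it is $O(\eta_j)=o(\delta_j)$ at the flight points. The two inequalities in Assumption 6.1 follow from the monotonicity of $G$. Hence Lemma 6.2 applies, and $G'(\frac18)=-2S'(0)\ne0$. □

**Theorem 6.4 (A Polynomial Example)** *For every $a>1$ there is a coercive polynomial $f$ in three variables with the following property. For every $r\ge2$, there are $x_0$, $j_0$, and $C^\infty$ functions $f_j$ with $|f_j-f|\le h_j^a$, such that Algorithm 4.2 has bounded iterates and a nonstationary accumulation point.*

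*Proof.* Let $\delta_j=h_j^{a+4}$, and let $\nu>2(a+4)$ be even. Define $f$ by (5), with
$$\varphi(x)=\big(x^{(1)}x^{(2)}\big)^\nu F(x),\qquad F(x)=4\big(x^{(1)}-x^{(2)}\big)^2-4\big(x^{(1)}+x^{(2)}\big)+1 .$$
It is coercive because $4\nu>2\nu+2$. At bounded points with a coordinate of order $O(\sqrt{h_j})$, we have $\varphi=O(h_j^{\nu/2})=o(\delta_j)$. This gives part 1 of Assumption 6.1.

For part 2 we may set $\eta_j=0$ in (6), since this changes $\varphi$ by $o(\delta_j)$. Then
$$F(y)=0,\qquad F(y-he_2)=8h\lambda+4h^2,\qquad F(y-he_1-he_2)=8h .$$
In particular, $\varphi(y)=0\le\varphi(y-he_2)$. If $\min\{\lambda,\mu\}\le h^{1/4}$, then all three values of $\varphi$ are $o(\delta_j)$. Otherwise, for small $h$, Bernoulli's inequality gives
$$\frac{\varphi(y-he_1-he_2)}{\varphi(y-he_2)}=\frac{(1-2h/\lambda^2)^\nu}{\lambda+h/2}\ge\frac{1-2\nu\sqrt h}{1-h^{1/4}+h/2}\ge1 .$$
Hence Lemma 6.2 applies. At the lift of $(\frac18,\frac18)$, the gradient of $f$ is $64^{-\nu}(-4,-4,0)$. □

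### 6.3 Exact Evaluations

We now let an additional variable select the error $E_j$.

**Theorem 6.5 (Failure in Three Variables)** *For every $r\ge2$, there are a coercive $C^\infty$ function $\Phi\colon\mathbb R^3\to\mathbb R$, an initial point and an initial level for which Algorithm 4.2, with exact evaluations, has a nonstationary accumulation point.*

*Proof.* Take $f$, $E_j$ and $x_0$ from the proof of Theorem 6.3, with $\epsilon_j=h_j^j$. Put
$$w_j=(-1)^jh_j/(r+1),\qquad\text{so that}\qquad|w_j-w_{j-1}|=h_j,\quad|w_j|\le h_j/3 .$$
Let $\chi\colon\mathbb R\to[0,1]$ be a $C^\infty$ function supported in $(\frac12,2)$, with $\chi(1)=1$. Define
$$\Phi(w,x)=f(x)+w^2+\sum_{j\ge j_0}\chi(w/w_j)\,E_j(x).$$
The derivatives of order $m$ of the $j$-th term are $O(h_j^{j-m})$, so $\Phi$ is $C^\infty$. The terms have disjoint supports. Hence, for large $j_0$,
$$\Phi(w_j,x)=w_j^2+f_j(x),\qquad|\Phi(w,x)-f(x)-w^2|\le w^2/100.\tag{7}$$
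Thus $\Phi$ is coercive, and $\nabla\Phi(0,\frac18,\frac18)\neq0$.

Start at $(w_{j_0-1},x_0)$, with $w$ as the first coordinate. We show by induction that level $j$ starts at $(w_{j-1},x)$ and ends at $(w_j,x')$, where $x$ and $x'$ are the first and last points of that level in Lemma 6.2.

By (7), for either sign and every $\tilde x\in\mathbb R^2$,
$$\Phi(w_j,\tilde x)<\Phi(w_j\pm h_j,\tilde x)<\Phi(w_j\pm2h_j,\tilde x).$$
So a sweep that starts with $w\in\{w_j,w_j\pm h_j\}$ first moves to, or stays in, the plane $w=w_j$. It then continues as the planar sweep for $f_j$. If it accepts any move, its candidates lie in this plane.

In particular, the first iteration of the level enters the plane, at a point at least as good as $(w_j,x)$, which is therefore listed. The next pattern point has $w=w_j\pm h_j$, and the later ones have $w=w_j$ as long as the iterates stay in the plane.

They do stay there. In the proof of Lemma 6.2, a sweep can fail to accept a move only near $\Sigma$, where $f=0$. By (7), a candidate off the plane then has cost greater than $w_j^2$, whereas the current listed iterate has cost less than $w_j^2$.

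The arguments for walking and flight levels therefore apply unchanged in the plane $w=w_j$. At each flight level, the iterates include $(w_j,y_k)$ for $1\le k\le2N-1$. Hence $(0,\frac18,\frac18)$ is an accumulation point. □

**Corollary 6.6 (Sharpness of the Cap)** *For every $\theta>0$, Theorem 6.5 also holds for the algorithm capped by $\theta_k=\theta$.*

*Proof.* Replace $\Phi(\cdot)$ by $\Phi(r^p\,\cdot)$, multiply the initial point by $r^{-p}$, and raise the initial level by $p$. This multiplies all the iterates by $r^{-p}$. For large $p$, their diameter is at most $\theta^2/2$. By Lemma 5.1, no pattern move is then skipped. □

**Remark 6.7** Theorems 6.4 and 6.5 extend to every $n>3$. Add the squares of the new variables to the cost, start these variables at zero, and in Theorem 6.4 assume without loss of generality that $a\ge3$. A move in a new variable raises the cost by $h_j^2$, so no sweep accepts it. It can yield a candidate only when the sweep accepts no move, hence only near the lift of $\Sigma$ (in Theorem 6.5, within the plane $w=w_j$). There the cost otherwise varies by $o(h_j^2)$, so the candidate is rejected.

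## 7 Conclusion

For continuously differentiable costs and bounded iterates, the Hooke–Jeeves algorithm is guaranteed to have only stationary accumulation points exactly when $n\le2$ if evaluations are exact, and exactly when $n=1$ under adaptive precision. For real analytic costs with bounded level sets, the threshold under adaptive precision is $n\le2$. Limiting the pattern moves to length $o(\sqrt{\Delta_k})$ restores the guarantee in every dimension.

Our examples use specially chosen initial points and say nothing about typical runs. We have also left open whether the algorithm with exact evaluations can have a nonstationary accumulation point on a real analytic function of three or more variables.
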